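# Fitting Noise Is a Rate-Optimal Sampler for Random Hypothesis Subspace Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Hypothesis Subspace Sampling (RHSS) draws $k$ independent hypotheses from a class and runs least squares in their span. It leaves open how the hypotheses should be drawn. We give a sampler that uses no labels and accesses the class only through its training routine: it fits Gaussian noise, then refits its own predictions under decreasing noise, $O(\log\log k)$ times in all. For every symmetric convex class with metric entropy $O(\varepsilon^{-p})$, $1<p<2$, the span of $k$ independent draws approximates the whole class to within $O(k^{1/2-1/p})$. No choice of subspace has a better rate under this condition. For ensembles of networks or trees, the sampler matches the decay $k^{-\beta}$, $\beta<1/2$, of the Kolmogorov widths on the given data set, up to a factor $\sqrt{v\log k}$ for pseudo-dimension $v$. A variant with $O(\log k)$ batches covers all $p<2$ and all $\beta$. We also prove that one fit per hypothesis loses a power of $k$, and that no algorithm making polynomially many fits can match the widths of general classes.

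## 1. Introduction

Cao & Lan (2022) proposed RHSS as a common framework for randomized learning. Given a hypothesis class and $n$ training inputs, it samples $k$ hypotheses independently and combines them by least squares in $O(nk^2)$ time. The aim is to compete with the whole class, whatever its form, using a small $k$.

Two things are missing from this program. First, the framework takes the sampling distribution as an input, and its authors design one by hand for each of their three models. Second, its guarantee assumes that the random span is spread uniformly over a covering of the Grassmannian, and so makes no use of the structure of the class. They ask how to close the gap between that guarantee and the sharp ones known for particular models.

We address both points with one construction. The least squares training routine of a class is a natural model-agnostic interface to it. Running that routine on random labels is a standard way to measure the complexity of the class, and the fitted models are then discarded. We show that, after a short annealing process, these models span a rate-optimal subspace.

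Our main result concerns symmetric convex classes. Passing to the symmetric convex hull does not change the worst-case distance to any subspace, so the substantive requirement is the ability to train over that hull. If the hull has entropy $O(\varepsilon^{-p})$ with $1<p<2$, then $k$ independent draws approximate all of it to within $O(k^{1/2-1/p})$. The bound holds for arbitrary inputs, does not depend on $n$, and has no logarithmic factor. This is the rate known for the greedy reduced basis method, which solves $k$ nonconvex problems in sequence. To our knowledge, no sampler based on the training routine was previously known to attain it.

Three lower bounds complement the result. The rate is optimal, refitting is necessary, and the entropy rate cannot be replaced by the Kolmogorov width for general classes. One case remains open: for $p\le1$ we reach the optimal rate only by sampling in dependent batches.

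Section 2 discusses earlier work and Section 3 defines the sampler. Section 4 contains the analysis, Section 5 the applications, and Section 6 the lower bounds. Section 7 concludes.

## 2. Related Work

### 2.1. Random Features

Random feature methods sample from a distribution that defines a kernel. They approximate functions of bounded norm in the associated Hilbert space (Rahimi & Recht, 2008), and sharp rates are known in terms of the kernel's spectrum (Bach, 2017b; Rudi & Rosasco, 2017; Avron et al., 2017).

In that theory the sampler determines the class. RHSS poses the reverse problem, since the class is given and need not be a Hilbert ball.

### 2.2. Randomized Range Finder

Multiplying a matrix by a few Gaussian vectors finds a nearly optimal subspace for its range (Halko et al., 2011). Geometrically, this approximates an ellipsoid through black-box access.

Our sampler is a range finder for symmetric convex bodies. Matrix multiplication is replaced by metric projection, which is nonlinear, so no singular value decomposition is available for the analysis.

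### 2.3. Greedy Selection

The greedy reduced basis method repeatedly adds the element farthest from the current span (Binev et al., 2011). Li & Siegel (2024) bound its error by a constant times $\sqrt k$ times the $k$-th entropy number of the symmetric convex hull. This is the closest earlier result, and it gives the rate that we attain. Neumayer & Ullrich (2026) show that $O(k)$ suitably selected elements match the $k$-th Kolmogorov width up to a constant.

Good subspaces are therefore known to exist. However, finding a farthest point of a convex body can require exponentially many oracle calls, even up to a constant factor (Brieden et al., 2001). Our hypotheses are independent, and each needs only a few convex fits.

### 2.4. Training on Random Labels

Noise targets have been used to learn representations (Bojanowski & Joulin, 2017), as have optimizers of random linear functionals (Bellemare et al., 2019). Maennel et al. (2020) show that training on random labels aligns first-layer weights with the principal components of Gaussian inputs.

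The idea that fitting noise yields useful features comes from this literature. We contribute the annealed sampler and its approximation theory.

## 3. The Noise-Fitting Framework

Fix inputs $x_1,\dots,x_n$ and a convex class $H$ with $H=-H$. We identify a hypothesis with the vector $n^{-1/2}(h(x_1),\dots,h(x_n))$ and scale labels in the same way. The Euclidean norm $|\cdot|$ is then the root mean square on the data. Let $K\subset\mathbb R^n$ be the set of these vectors, assumed compact.

A *fit* is an evaluation of the metric projection $\Pi_K(y)=\arg\min_{h\in K}|y-h|$. Training over a scaled class also costs one fit, because $\Pi_{tK}(y)=t\,\Pi_K(y/t)$. We assume that fits are exact.

> **Framework 1. RHSS with Annealed Noise Fitting**
>
> **Input:** class $K$, integer $k$, noise levels $0<\sigma_0\le\dots\le\sigma_L$, labels $y$.
>
> 1. Generate $h_1,\dots,h_k$ by independent repetitions of the following steps.
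>    - Set $q_{L+1}=0$. For $\ell=L,\dots,0$, draw $g_\ell\sim N(0,I_n)$ and set
>    $$q_\ell=\Pi_{2^{-\ell}K}(q_{\ell+1}+\sigma_\ell g_\ell).$$
>    - Independently draw $j\in\{0,\dots,L\}$ with probability proportional to $2^{-j}$.
>    - Return $(q_0-q_{j+1})/2$.
> 2. Choose $\alpha$ to minimize $|\sum_i\alpha_ih_i-y|$.
>
> **Output:** $f=\sum_i\alpha_ih_i$.

Each hypothesis is half the difference between the final model and a random checkpoint, so it belongs to $H$. The labels appear only in the last step. The framework is thus an instance of RHSS, and one set of hypotheses serves all tasks on the same inputs.

## 4. Theoretical Analysis of Noise Fitting

We first state the complexity condition and three lemmas, whose proofs are in the appendix. We then prove the main theorem and two extensions.

### 4.1. Preliminaries

Let $B$ be the Euclidean unit ball, $N(K,\varepsilon)$ the Euclidean covering number, and $\|\xi\|_*=\max_{u\in K}\langle \xi,u\rangle$. We write $\|X\|_s$ for the $L^s$ norm of a random variable and $g$ for a standard Gaussian vector. Constants depend only on their subscripts and may change from line to line. For a subspace $V$, define the approximation error and the Kolmogorov widths by
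$$\operatorname{err}(V)=\max_{u\in K}\operatorname{dist}(u,V),\qquad d_j(K)=\min_{\dim V\le j}\operatorname{err}(V).$$

We measure complexity by how much noise the class can fit:
$$Z_\sigma(K)=\max_{w\in 2K/\sigma}\Big(\langle g,w\rangle-\tfrac12|w|^2\Big).$$
Such localized quantities are standard in constrained least squares (Chatterjee, 2014). Note that $Z_\sigma$ is nonincreasing in $\sigma$.

**Assumption 4.1.** There are $A,\beta>0$ such that $K\subset AB$ and, for every orthogonal projector $P$ and every real $r\in[1,k]$,
$$\mathbb E Z_\sigma(PK)\le r\qquad\text{at }\sigma=Ar^{-1-\beta}.$$

**Lemma 4.2.** *Assumption 4.1 holds in each of the following cases.*

*(a) For some $p\in(0,2)$ and $a>0$,*
$$K\subset aB,\qquad \log N(K,\varepsilon)\le(a/\varepsilon)^p\quad\text{for all }\varepsilon>0.\tag{1}$$
*One may take $\beta=1/p-1/2$ and $A=C_pa$.*

*(b) $K$ is the closed symmetric convex hull of a set $D\subset B$ with $N(D,\varepsilon)\le(3/\varepsilon)^v$ for $\varepsilon\le1$, and $d_j(K)\le aj^{-\beta}$ for $1\le j\le k$, where $a,v\ge1$. One may take $A=C_\beta\,a\sqrt{v\log(2k)}$.*

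The next lemma is the core of the paper. It says that if $K$ extends far in some direction, then the sampler fluctuates in that direction at some noise level.

Suppose that $K\subset RB$ and $r_\ell\ge\max\{1,\mathbb EZ_{\sigma_\ell}(K)\}$. Put
$$M_\ell=\sum_{j\le\ell}\sigma_j\sqrt{r_j},\qquad b_\ell=\Big(\frac{\sigma_{\ell+1}}{\sigma_\ell}\Big)^2r_{\ell+1}\ \ (\ell<L),\qquad b_L=\frac R{\sigma_L}.$$
For a fixed $\xi\in B$ and one run of the sampler, define the martingale differences
$$X_\ell=\mathbb E[\langle\xi,q_0\rangle\mid g_\ell,\dots,g_L]-\mathbb E[\langle\xi,q_0\rangle\mid g_{\ell+1},\dots,g_L].$$

**Lemma 4.3.** *For all $s\ge1$ and $0\le\ell\le L$, we have $\big\||q_0-q_{\ell+1}|\big\|_s\le C_sM_\ell$. For every $\xi\in B$,*
$$\|\xi\|_*\le C\Big(\sigma_0r_0+\sum_{\ell=0}^L2^\ell b_\ell\|X_\ell\|_2\Big).\tag{2}$$

The last lemma controls the directions that a sample misses. It adapts the PAC-Bayesian margin argument of Langford & Shawe-Taylor (2002) and McAllester (2003). Throughout, $\delta\in(0,1)$ and $\Lambda=1+\log(1/\delta)$.

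**Lemma 4.4.** *Let $W,W_1,\dots,W_k$ be i.i.d. in $B$ and let $1\le s<2$. With probability at least $1-\delta$, every $\xi\in B$ with $\max_i|\langle\xi,W_i\rangle|\le k^{-1/2}$ satisfies*
$$\|\langle\xi,W\rangle\|_s\le C_s\sqrt{\Lambda/k},$$
*where the norm is taken over $W$ only.*

### 4.2. The Main Theorem

For $0<\beta<1/2$ and $k\ge2$, let $\eta=(1/2-\beta)/5$ and define
$$t_0=1,\qquad t_{\ell+1}=\min\{k,\,2t_\ell^{1+\eta}\},\qquad \sigma_\ell=A(t_\ell/k)^{1+\beta}.\tag{3}$$
Let $L$ be the first index with $t_L=k$. Since $\log_2t_\ell\ge(1+\eta)^{\ell-1}$ for $1\le\ell<L$, we have $L=O_\beta(\log\log (4k))$.

**Theorem 4.5.** *Suppose Assumption 4.1 holds with $\beta<1/2$, and run Framework 1 with the noise levels (3). With probability at least $1-\delta$, for every $u\in K$ there is $\alpha\in\mathbb R^k$ such that*
$$\Big|u-\sum_i\alpha_ih_i\Big|\le C_\beta A\,k^{-\beta}\sqrt\Lambda,\qquad \sum_i|\alpha_i|\le C_\beta\,k\sqrt\Lambda .$$

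*Proof.* We bound the extent of $K$ in the directions that the sample misses, and then apply duality. Steps (i)–(iii) hold in the general setting of Lemma 4.3, for any $k\ge1$ and any $\eta\in(0,1/4]$. Only Step (iv) uses the schedule.

**Step (i): Directions missed by the sample.**

For a fresh run of the sampler, put
$$Y_\ell=q_0-q_{\ell+1},\qquad W^{(\ell)}=Y_\ell/\max\{|Y_\ell|,M_0\}.$$
Let $W=W^{(j)}$, where $j$ is the random checkpoint, and let $W_i$ be the corresponding vector for the run that produced $h_i$. Then $W_i=c_ih_i$ with $0<c_i\le2/M_0$.

Set $s=2(1-2\eta)/(1-\eta)\in[4/3,2)$ and $s'=(s+2)/2$. Work on the event of Lemma 4.4 for the exponent $s'$. Take any $\xi\in B$ with $\max_i|\langle\xi,W_i\rangle|\le k^{-1/2}$. Since $\Pr(j=\ell)\ge2^{-\ell-1}$,
$$\|\langle\xi,W^{(\ell)}\rangle\|_{s'}\le C_\eta2^\ell\sqrt{\Lambda/k}.\tag{4}$$

**Step (ii): Fluctuations in a missed direction.**

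Subtracting $\langle\xi,q_{\ell+1}\rangle$ from $\langle\xi,q_0\rangle$ does not change $X_\ell$. Hence Hölder's inequality, (4) and the moment bound in Lemma 4.3 give
$$\|X_\ell\|_s\le2\|\langle\xi,Y_\ell\rangle\|_s\le C_\eta2^\ell M_\ell\sqrt{\Lambda/k}.$$
Projections are nonexpansive. So, given $g_{\ell+1},\dots,g_L$, the variable $X_\ell$ is a centered $\sigma_\ell$-Lipschitz function of $g_\ell$. Gaussian concentration gives $\|X_\ell\|_4\le C\sigma_\ell$. Our choice of $s$ satisfies $\frac12=\frac{1-2\eta}s+\frac{2\eta}4$, so interpolation yields
$$\|X_\ell\|_2\le C_\eta2^\ell\sqrt\Lambda\;\sigma_\ell\Big(\frac{M_\ell}{\sigma_\ell\sqrt k}\Big)^{1-2\eta}.$$

**Step (iii): Duality.**

By (2), we obtain $\|\xi\|_*\le\rho$, where
$$\rho=C_\eta\Big[\sigma_0r_0+\sqrt\Lambda\sum_{\ell=0}^L4^\ell b_\ell\sigma_\ell\Big(\frac{M_\ell}{\sigma_\ell\sqrt k}\Big)^{1-2\eta}\Big].\tag{5}$$
By homogeneity, every $\xi\in\mathbb R^n$ satisfies $\|\xi\|_*\le\rho|\xi|+\rho\sqrt k\max_i|\langle\xi,W_i\rangle|$. Comparing support functions gives
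$$K\subset\rho B+\frac{2\rho\sqrt k}{M_0}\operatorname{conv}\{\pm h_1,\dots,\pm h_k\}.\tag{6}$$

**Step (iv): Summing over the schedule.**

By Assumption 4.1 we may take $r_\ell=k/t_\ell$ and $R=A$. Then
$$\sigma_\ell r_\ell=Ak^{-\beta}t_\ell^\beta,\qquad \sigma_\ell\sqrt{r_\ell}=A(t_\ell/k)^{1/2+\beta}.$$
The sequence $t_\ell$ at least doubles at every step except possibly the last. Therefore $M_\ell\le5\sigma_\ell\sqrt{r_\ell}$, that is, $M_\ell/(\sigma_\ell\sqrt k)\le5t_\ell^{-1/2}$.

For $\ell<L$ we have $b_\ell\sigma_\ell\le(2t_\ell^\eta)^3Ak^{-\beta}t_\ell^\beta$. The same bound holds for $\ell=L$, because $b_L\sigma_L=A$ and $t_L=k$. Since $\beta+4\eta-1/2=-\eta$,
$$\rho\le C_\beta Ak^{-\beta}\sqrt\Lambda\sum_{\ell=0}^L4^\ell t_\ell^{-\eta}.$$
The terms with $\ell<L$ have a bounded sum because $t_\ell$ grows doubly exponentially. The last term is at most four times the one before it. Thus $\rho\le C_\beta Ak^{-\beta}\sqrt\Lambda$. As $M_0=Ak^{-1/2-\beta}$, both claims follow from (6). □

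#### 4.2.1. Implications of Theorem 4.5

On the event of the theorem, the output of Framework 1 satisfies
$$|f-y|\le\min_{h\in K}|h-y|+C_\beta Ak^{-\beta}\sqrt\Lambda$$
for all label vectors $y$ at once. Lemma 4.2 makes the rate explicit.

**Corollary 4.6.** *Let $V=\operatorname{span}(h_1,\dots,h_k)$. Under (1) with $1<p<2$,*
$$\mathbb E\operatorname{err}(V)\le C_p\,a\,k^{1/2-1/p}.$$
*In the setting of Lemma 4.2(b) with $\beta<1/2$,*
$$\mathbb E\operatorname{err}(V)\le C_\beta\sqrt{v\log(2k)}\;a\,k^{-\beta}.$$

The second bound compares the sampler with the best subspaces for the actual inputs. Any structure in the data that improves the width exponent within this range improves the guarantee for RHSS equally.

Only one scalar needs tuning. If Assumption 4.1 holds with $(A,\beta)$ and $\beta\le\beta_0<1/2$, then monotonicity of $Z_\sigma$ shows that it also holds with $(Ak^{\beta_0-\beta},\beta_0)$. This pair gives the same error $Ak^{-\beta}$, up to the constant $C_{\beta_0}$. Thus the schedule for $\beta_0$, suitably rescaled, serves every smaller exponent.

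#### 4.2.2. Extension to Generalization Error

With polynomially many unlabeled inputs, the sampled functions also approximate the class on the population. We assume the usual measurability conditions.

**Corollary 4.7.** *Let the inputs be i.i.d. from $\mu$. Suppose the functions in $H$ are bounded by $1$, and (1) holds on every sample with $1<p<2$ and $a\ge1$. Then*
$$\mathbb E\sup_{h\in H}\min_\alpha\Big\|h-\sum_i\alpha_ih_i\Big\|^2_{L^2(\mu)}\le C_pa^2\Big(k^{1-2/p}+\frac{k^2}{\sqrt n}\Big).$$

*Proof.* Let $\Gamma=\sup_{h\in H}\big|\|h\|^2_{L^2(\mu)}-|h|^2\big|$. Symmetrization, contraction and Dudley's bound give $\mathbb E\Gamma\le C_pa/\sqrt n$. Let $T$ be the least number that can replace $\sqrt\Lambda$ in the conclusion of Theorem 4.5. Conditionally on the inputs, that theorem gives $\mathbb ET^2\le C$.

Each residual $h-\sum_i\alpha_ih_i$ lies in $(1+C_pkT)H$. Its squared population norm is therefore at most $C_pa^2k^{1-2/p}T^2+(1+C_pkT)^2\Gamma$. Take expectations, first conditionally on the inputs. □

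#### 4.2.3. Extension to Faster Rates

The restriction on $\beta$ disappears if hypotheses are drawn in batches. Given the current span $V$, a *fit modulo $V$* returns an $h\in K$ that minimizes $\operatorname{dist}(\sigma g-h,V)$. This is least squares over $H$ with free linear terms in the existing features, and it is again a convex problem.

**Theorem 4.8.** *Suppose Assumption 4.1 holds, with any $\beta>0$. At most $k$ such fits, made in $O(\log k)$ batches, produce hypotheses whose span satisfies $\mathbb E\operatorname{err}(V)\le C_\beta Ak^{-\beta}$.*

*Proof.* Start with $V_0=\{0\}$. In batch $i\ge0$, make $\kappa2^i$ independent fits modulo $V_i$ at level $\sigma=A2^{-(1+\beta)i}$. Add them to $V_i$ to form $V_{i+1}$.

Let $P$ project onto $V_i^\perp$. Each new hypothesis satisfies $Ph=\Pi_{PK}(\sigma g)$, and $PK$ has radius $\rho_i=\operatorname{err}(V_i)$. Apply (5) and (6) to $PK$ with $L=0$, $r_0=2^i$, $\eta=1/4$ and $\kappa2^i$ samples. Integrating over $\delta$ gives
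$$\mathbb E[\rho_{i+1}\mid V_i]\le CA2^{-\beta i}+C\kappa^{-1/4}\rho_i .$$
Choose the integer $\kappa$ so that $C\kappa^{-1/4}\le2^{-\beta-1}$. Since $\rho_0\le A$, induction gives $\mathbb E\rho_i\le C_\beta A2^{-\beta i}$. Stop at the largest $i$ with $\kappa(2^i-1)\le k$. □

## 5. Applications of Noise Fitting

### 5.1. Kernel Models

Let $H$ be the unit ball of the Hilbert space of a kernel $\mathsf k$. As $\sigma\to\infty$, a fit to $\sigma g$ converges on the data to a multiple of $\sum_ig_i\mathsf k(x_i,\cdot)$. This is the sampler that Cao & Lan chose for kernel regression, so noise fitting extends their choice to other models. Here $K$ is an ellipsoid, and the spectral analysis of Halko et al. (2011) is sharper than our general bound.

### 5.2. Neural Networks

Let $D$ be a class of networks with outputs in $[-1,1]$ and pseudo-dimension $v_0$. Its covering numbers satisfy the condition of Lemma 4.2(b) with $v=O(v_0)$ (Haussler, 1995), so the results of Section 4 apply to its hull. They count fits; a fit over such a hull can itself be computationally hard (Bach, 2017a).

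For one hidden ReLU layer the rate is explicit. Let the inputs lie in the unit ball of $\mathbb R^d$ and put $\tilde x=(x,1)/\sqrt2$. Let $D$ consist of the functions $\langle\theta,\tilde x\rangle_+$ with $|\theta|=1$, so that we may take $v=d+1$. We bound the widths by a local linearization in the spirit of Matoušek (1996) and Siegel & Xu (2024).

Homogeneous halfspaces in $\mathbb R^{d+1}$ split $m$ points in $O_d(m^d)$ ways. By Haussler's packing lemma, in the form given by Matoušek (1999, Chapter 5), they have $\varepsilon$-covers of size $O_d(\varepsilon^{-d})$ in the disagreement distance of any probability measure. Apply this to the average of the empirical law of $\tilde x$ and the uniform law on the sphere. Every $\theta$ then has a center $\theta_0$ with $|\theta-\theta_0|\le2\pi\varepsilon$ whose halfspace disagrees with that of $\theta$ on at most a fraction $2\varepsilon$ of the data.

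The function $\langle\theta,\tilde x\rangle\mathbf 1\{\langle\theta_0,\tilde x\rangle>0\}$ lies in a space of dimension $d+1$ determined by $\theta_0$. It differs from $\langle\theta,\tilde x\rangle_+$ only on those data points, and there by at most $2\pi\varepsilon$. The error is $O(\varepsilon^{3/2})$, so $d_j(K)\le C_dj^{-3/(2d)}$.

Hence, **on every data set**,
$$\mathbb E\operatorname{err}(V)\le C_d\,k^{-3/(2d)}\sqrt{\log(2k)}.$$
This holds with independent hypotheses for $d\ge4$, and with batches for all $d$. The exponent equals that of the Kolmogorov widths under the uniform distribution on the ball (Siegel & Xu, 2024).

### 5.3. Decision Trees

Axis-aligned trees of fixed depth with leaf values in $[-1,1]$ have finite pseudo-dimension. Their hull consists of the ensembles with total absolute weight at most one, so a fit is $\ell_1$-constrained least squares boosting. If the best $j$ features approximate these ensembles on the given data at rate $j^{-\beta}$, then boosting on noise yields $k$ features with error $O(k^{-\beta}\sqrt{\log k})$. The features are independent when $\beta<1/2$, and are drawn in batches otherwise.

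## 6. Lower Bounds

Fix $p\in(0,2)$ and let $\beta=1/p-1/2$. Call a compact symmetric convex set *admissible* if it satisfies (1) with a sufficiently large constant $a=a_p$.

**Theorem 6.1.**

*(i) For every $k$, some admissible $K$ has $d_k(K)\ge k^{-\beta}/\sqrt2$.*

*(ii) Consider any randomized algorithm that makes at most $Q\ge1$ adaptive calls to $\Pi_K$ and returns a subspace $V$ of dimension at most $k$. There is an admissible $K$ with $d_1(K)\le k^{-\beta-1/2}$ on which, with probability at least $2/5$,*
$$\operatorname{err}(V)\ge k^{-\beta}\big/\sqrt{2\log(20Q)}.$$

*(iii) There is $c_p>0$ such that, for all large $k$, some admissible $K$ has the following property. For any $\sigma_1,\dots,\sigma_k>0$, the span $V$ of the independent fits $\Pi_K(\sigma_ig_i)$ satisfies $\operatorname{err}(V)\ge k^{-\beta+c_p}$ with probability $1-o(1)$.*

The proof is in Appendix D. Part (i) is a standard example, and shows that our rates are optimal under (1). Part (ii) uses the hidden-spike idea of Brieden et al. (2001). It shows that a comparison with Kolmogorov widths needs a condition such as that of Lemma 4.2(b). Part (iii) shows that no choice of noise levels can replace refitting.

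## 7. Conclusion

RHSS can be supplied with a sampler that is itself model-agnostic. For symmetric convex classes with entropy exponent $1<p<2$, annealed noise fitting attains the optimal approximation rate with independent hypotheses and $O(\log\log k)$ fits for each. One fit per hypothesis is not enough, and batches extend the rate to all $p<2$. We do not know whether independent hypotheses with few fits suffice for $p\le1$, or whether the number of fits per hypothesis must grow with $k$.

## A. Proof of Lemma 4.2

Orthogonal projection does not increase radii, covering numbers or widths. It therefore suffices to treat $P=I$. Let $\sigma=Ar^{-1-\beta}$.

**(a)** Put $S=\max\{\langle g,w\rangle:w\in2K,\ |w|\le t\}$. Dudley's bound gives $\mathbb ES\le C_pt(a/t)^{p/2}$. Choose $t=C_p'ar^{-1/p}$ so that this bound equals $t\sqrt{r/2}$. Since $S$ is $t$-Lipschitz in $g$, we have $\mathbb ES^2\le t^2(r/2+1)$.

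By convexity, $\langle g,w\rangle\le S\max\{1,|w|/t\}$ for all $w\in2K$. Hence $Z_\sigma\le S/\sigma+S^2/(2t^2)$, and
$$\mathbb EZ_\sigma\le C_p'ar/A+r/4+1/2.$$
This is at most $r$ when $A\ge4C'_pa$.

**(b)** Let $j=\lfloor r\rfloor$, and let $U$ attain $d_j(K)$. Splitting vectors along $U$ and $U^\perp$ gives
$$Z_\sigma\le\tfrac12|P_Ug|^2+\frac2\sigma\sup_{w\in\pm D}\langle g,P_{U^\perp}w\rangle .$$
The vectors $P_{U^\perp}w$ have norm at most $\gamma=\min\{1,aj^{-\beta}\}$, and $\gamma\ge k^{-\beta}$. By Dudley's bound, the expected supremum is at most
$$C\gamma\sqrt{v\log(6/\gamma)}\le C_\beta\,ar^{-\beta}\sqrt{v\log(2k)}.$$
For the stated $A$, each of the two terms has expectation at most $r/2$. □

## B. Proof of Lemma 4.3

**Moments and residuals.** As a function of $g$, the variable $Z_\sigma$ has gradient $w=\Pi_{2K/\sigma}(g)$. Since $0\in K$, we have $\langle g-w,w\rangle\ge0$, and so $|w|^2\le2Z_\sigma$. Thus $\sqrt{2Z_\sigma}$ is 1-Lipschitz. Gaussian concentration gives $\|\sqrt{Z_{\sigma_\ell}}\|_s\le C_s\sqrt{r_\ell}$.

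Let $\Delta_\ell=q_\ell-q_{\ell+1}\in2K$, and let $z_\ell=\sigma_\ell g_\ell-\Delta_\ell$ be the residual of the fit at level $\ell$. Optimality of the projection gives $\langle z_\ell,q_\ell\rangle=2^{-\ell}\|z_\ell\|_*$. On the other hand, $q_{\ell+1}\in2^{-\ell-1}K$ gives $\langle z_\ell,q_{\ell+1}\rangle\le2^{-\ell-1}\|z_\ell\|_*$. Subtracting,
$$2^{-\ell-1}\|z_\ell\|_*+\tfrac12|\Delta_\ell|^2\le\sigma_\ell\langle g_\ell,\Delta_\ell\rangle-\tfrac12|\Delta_\ell|^2\le\sigma_\ell^2Z_{\sigma_\ell},$$
where $Z_{\sigma_\ell}$ is evaluated at $g_\ell$. It follows that $\||\Delta_\ell|\|_s\le C_s\sigma_\ell\sqrt{r_\ell}$, and summation proves the first claim. It also follows that, for every $u\in K$,
$$\|\langle u,z_\ell\rangle\|_2\le C2^\ell\sigma_\ell^2r_\ell.\tag{7}$$

**Smoothness of the conditional mean.** Write $\Pi_\ell=\Pi_{2^{-\ell}K}$. Define functions on $\mathbb R^n$ by
$$G_0(q)=\langle\xi,q\rangle,\qquad G_{\ell+1}(q)=\mathbb E\,G_\ell\big(\Pi_\ell(q+\sigma_\ell g)\big).$$
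Each $G_\ell$ is 1-Lipschitz and smooth, with bounded Hessian. Moreover, $X_\ell=G_\ell(q_\ell)-G_{\ell+1}(q_{\ell+1})$.

For $\psi(g)=G_\ell(\Pi_\ell(q+\sigma_\ell g))$, differentiating the Gaussian density gives
$$\mathbb E[\psi g]=\sigma_\ell\nabla G_{\ell+1}(q),\qquad \mathbb E[\psi(gg^T-I)]=\sigma_\ell^2\nabla^2G_{\ell+1}(q).$$
Apply Bessel's inequality to $\psi-\mathbb E\psi$, using the Hermite polynomials of degrees one and two. Averaging over $q=q_{\ell+1}$ yields
$$\sigma_\ell^2\,\mathbb E|\nabla G_{\ell+1}(q_{\ell+1})|^2+\tfrac12\sigma_\ell^4\,\mathbb E\|\nabla^2G_{\ell+1}(q_{\ell+1})\|_F^2\le\|X_\ell\|_2^2.\tag{8}$$

**Telescoping.** Fix $u\in K$ and set $m_\ell=\mathbb E\langle\nabla G_\ell(q_\ell),u\rangle$. Then $m_0=\langle\xi,u\rangle$, and (8) gives $|m_{L+1}|\le b_L\|X_L\|_2$.

The map $\Pi_\ell$ is nonexpansive and is the gradient of a convex function. Its Jacobian $J_\ell$ at $q_{\ell+1}+\sigma_\ell g_\ell$ therefore exists almost surely, is symmetric, and has operator norm at most one. By the chain rule,
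$$m_\ell-m_{\ell+1}=\mathbb E\langle\nabla G_\ell(q_\ell),(I-J_\ell)u\rangle .$$

Condition on $q_{\ell+1}$, and regard $\zeta=\langle u,z_\ell\rangle$ and $F=\nabla G_\ell(q_\ell)$ as Lipschitz functions of $g_\ell$. Their derivatives are
$$\nabla\zeta=\sigma_\ell(I-J_\ell)u,\qquad DF=\sigma_\ell\nabla^2G_\ell(q_\ell)J_\ell .$$
We use Gaussian integration by parts and the $L^2$ bound for the Gaussian divergence (Nualart, 2006, Section 1.3). For Lipschitz $\zeta$ and $F$, these state that
$$\mathbb E\langle F,\nabla\zeta\rangle=\mathbb E\big[\zeta\,(\langle g,F\rangle-\operatorname{div}F)\big],$$
$$\mathbb E(\langle g,F\rangle-\operatorname{div}F)^2\le\mathbb E|F|^2+\mathbb E\|DF\|_F^2 .$$
Remove the conditioning, and apply Cauchy–Schwarz and (7):
$$|m_\ell-m_{\ell+1}|\le C2^\ell\sigma_\ell r_\ell\Big(\mathbb E|\nabla G_\ell(q_\ell)|^2+\sigma_\ell^2\,\mathbb E\|\nabla^2G_\ell(q_\ell)\|_F^2\Big)^{1/2}.$$

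For $\ell=0$ the last factor is $|\xi|\le1$. For $\ell\ge1$, inequality (8) and $\sigma_\ell\ge\sigma_{\ell-1}$ bound it by $\sqrt2\,\sigma_\ell\sigma_{\ell-1}^{-2}\|X_{\ell-1}\|_2$. Hence
$$|m_0-m_1|\le C\sigma_0r_0,\qquad |m_\ell-m_{\ell+1}|\le C2^\ell b_{\ell-1}\|X_{\ell-1}\|_2\quad(1\le\ell\le L).$$
Summing and maximizing over $u\in K$ proves (2). □

## C. Proof of Lemma 4.4

Fix $x\in\{2,4,8,\dots\}$ and let $\lambda=4\sqrt{\log x}$. For $\theta\in\mathbb R^n$, put $\pi(\theta)=\Pr(|\langle\theta,W\rangle|>\lambda)$, and let $\hat\pi(\theta)$ be its empirical version. Then
$$\mathbb Ee^{k(\pi/2-\hat\pi)}=e^{k\pi/2}\big(1-(1-e^{-1})\pi\big)^k\le1.$$
Average over $\theta\sim N(0,I)$, and apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-\delta/x$, every $m\in\mathbb R^n$ satisfies
$$\mathbb E_{\theta\sim N(m,I)}\big[\pi(\theta)/2-\hat\pi(\theta)\big]\le\frac{|m|^2/2+\log(x/\delta)}k .$$

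For $\xi$ as in the lemma, take $m=\lambda\sqrt k\,\xi/x$. Then $|\langle m,W_i\rangle|\le\lambda/2$ for all $i$, so $\mathbb E_\theta\hat\pi\le2e^{-\lambda^2/8}=2/x^2$. If $|\langle\xi,W\rangle|>x/\sqrt k$, then $|\langle m,W\rangle|>\lambda$, and so $|\langle\theta,W\rangle|>\lambda$ with probability at least $1/2$ over $\theta$. Therefore
$$\tfrac14\Pr\big(\sqrt k\,|\langle\xi,W\rangle|>x\big)\le\frac{2+8\log x}{x^2}+\frac{\log(x/\delta)}k .$$
The left side vanishes for $x\ge\sqrt k$, so in all cases the probability is at most $C(\Lambda+\log x)/x^2$. By a union bound, this holds for all dyadic $x$ with probability at least $1-\delta$. Since $s<2$,
$$\mathbb E\big(\sqrt k|\langle\xi,W\rangle|\big)^s\le C\Lambda^{s/2}+C\sum_{j\ge1:\,2^j\ge\sqrt\Lambda}2^{j(s-2)}(\Lambda+j)\le C_s\Lambda^{s/2}.\qquad□$$

## D. Proof of Theorem 6.1

By the volumetric bound, an $m$-dimensional ball of radius $m^{-1/p}$ satisfies (1) with a constant independent of $m$. So does a segment $[-u,u]$ with $|u|\le1$, and so does any subset of a sum of five such sets. This proves admissibility in (ii) and (iii).

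**Proof of (i).** Let $K$ be the $\ell_1$ ball of radius $k^{-\beta}$ in $\mathbb R^{2k}$. The squared distances of the $2k$ coordinate vectors to a $k$-dimensional subspace sum to $k$, which gives the width bound.

By Schütt (1984), the unit $\ell_1$ ball in $\mathbb R^m$ is covered by $2^j$ Euclidean balls of radius $C\sqrt{\log(em/j)/j}$ if $j\le m$, and of radius $C2^{-cj/m}/\sqrt m$ if $j\ge m$. For $m=2k$, multiplication by $k^{-\beta}$ makes both radii at most $C_pj^{-1/p}$. Hence $K$ is admissible.

**Proof of (ii).** Work in $\mathbb R^{2k}$. Let $\varepsilon=k^{-1/p}$ and $K_u=\operatorname{conv}(\varepsilon B\cup\{\pm u\})$, where $u$ is uniform on the sphere of radius $\rho=k^{-\beta}/\sqrt{\log(20Q)}$. Clearly $d_1(K_u)\le\varepsilon$.

Fix the algorithm's randomness and run it on $\varepsilon B$, obtaining a subspace $V$. A query $y$ has the same answer on $K_u$ whenever $|\langle u,y\rangle|\le\varepsilon|y|$. For each query, this fails with probability at most $2e^{-k\varepsilon^2/\rho^2}=1/(10Q)$. So the algorithm also returns $V$ on $K_u$ with probability at least $9/10$.

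By symmetry, $\operatorname{dist}(u,V)\ge\rho/\sqrt2$ with probability at least $1/2$. Both events hold with probability at least $2/5$. Averaging over the algorithm's randomness gives a fixed $u$ with the required property.

**Proof of (iii).** *The class.* Let $\tau>0$ be small, depending only on $p$, and let $\lambda=\log k$. Take orthogonal spaces $E_0,\dots,E_3$ of dimensions
$$m_0=\lceil k^{3\beta\tau}\rceil,\qquad m_1=\lceil k^{1-\tau}\rceil,\qquad m_2=k,\qquad m_3=16k.$$
Let $P_j$ project onto $E_j$, and let $B_j\subset E_j$ be the centered ball of radius $a_j=m_j^{-1/p}$. Take a unit vector $e_0\in E_0$ and a unit vector $e_*$ orthogonal to all four spaces. Define
$$u=\gamma e_0+\nu e_*,\qquad \gamma=\frac{m_0^{-\beta}}{4\lambda},\qquad \nu=\frac{m_1^{-\beta}}{8\lambda},$$
$$K'=\operatorname{conv}(B_0\cup B_1\cup B_2\cup\{\pm u\}),\qquad K=K'+B_3.$$

A fit splits as $\Pi_K(\sigma g)=q+\Pi_{B_3}(\sigma g)$, where $q=\Pi_{K'}(\sigma g)$ is odd and $\sigma$-Lipschitz in $g$. By Gaussian concentration, with probability $1-o(1)$ all $k$ fits satisfy
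$$\tfrac12\sqrt{m_j}\le|P_jg|\le2\sqrt{m_j},\qquad |\langle g,e\rangle|\le\lambda,\qquad|\langle q,e\rangle|\le\lambda\sigma$$
for all $j$ and for $e\in\{e_0,e_*\}$. Also with probability $1-o(1)$, the $16k\times k$ Gaussian matrix with columns $P_3g_i$ has smallest singular value at least $\sqrt k$. We work on these events.

Put $s_j=4m_j^{-1-\beta}$ and $z=\sigma g-q$. For $j=1,2$ we have $|P_jq|\le a_j$, and so
$$\sigma\ge s_j\quad\Longrightarrow\quad a_j|P_jz|\ge\sigma m_j^{-\beta}/4.\tag{9}$$
We claim that
$$|\langle q,e_*\rangle|\le\lambda\min\{\sigma,s_2\}.\tag{10}$$
For $\sigma\le s_2$ this is part of the event above.

*The case $\sigma\ge s_1$.* Let $q'$ be the projection of $\sigma g$ onto $\operatorname{conv}(B_0\cup B_1\cup B_2)$, and let $z'=\sigma g-q'$. Inequality (9) also holds for $z'$. By rotational symmetry, $P_0z'$ is a multiple of $P_0g$. Thus
$$\gamma|\langle z',e_0\rangle|\le\tfrac12a_0|P_0z'|,\qquad \nu|\langle z',e_*\rangle|\le\tfrac12a_1|P_1z'|.$$
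It follows that $|\langle z',u\rangle|\le\max_{j\le2}a_j|P_jz'|=\langle z',q'\rangle$. Hence $q=q'$, and $\langle q,e_*\rangle=0$.

*The case $s_2<\sigma<s_1$.* Write $q=w_0+w_1+w_2+tu$ with $w_j\in E_j$ and $\sum_j|w_j|/a_j+|t|\le1$. We show that
$$|t|\gamma\le4\sigma\sqrt{m_0}.\tag{11}$$
If $w_0=0$, then $|t|\gamma=|\langle q,e_0\rangle|\le\lambda\sigma$, which suffices for large $k$.

Suppose that $w_0\ne0$, and let $S=\max_{w\in K'}\langle z,w\rangle$. By (9), $S\ge\sigma k^{-\beta}/4$. The equality $\langle z,q\rangle=S$ forces $a_0|P_0z|=S$, and forces $w_0$ to be a positive multiple of $P_0z$. Since $|\langle z,u\rangle|\le S$ and $|\langle z,e_*\rangle|\le2\lambda\sigma$,
$$\gamma|\langle z,e_0\rangle|\le S+2\nu\lambda\sigma\le2k^{\beta\tau}S .$$
Consequently $|\langle z,e_0\rangle|/|P_0z|\le8\lambda k^{\beta\tau}/\sqrt{m_0}\le1/2$ for large $k$. The component of $w_0+P_0z$ along $e_0$ is therefore no larger than its component orthogonal to $e_0$. As $\sigma P_0g=(w_0+P_0z)+t\gamma e_0$, we get $|t|\gamma\le2\sigma|P_0g|$. This proves (11).

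Now (11) gives
$$|\langle q,e_*\rangle|=|t|\nu\le2s_1m_0^{1/p}m_1^{-\beta}\le C_p\,s_2\,k^{-\beta+\tau(1+2\beta+3\beta/p)}.$$
This is at most $s_2$ for small $\tau$ and large $k$, which completes the proof of (10).

*The span.* The $E_3$ component of the $i$-th fit is $c_iP_3g_i$, where $c_i\ge\min\{\sigma_i,s_2\}/C_p$. For any $w=\sum_i\alpha_i\Pi_K(\sigma_ig_i)$, inequality (10) and the singular value bound give
$$|\langle w,e_*\rangle|\le C_p\lambda\sum_i|\alpha_i|c_i\le C_p\lambda\sqrt k\Big(\sum_i\alpha_i^2c_i^2\Big)^{1/2}\le C_p\lambda|P_3w|.$$
Since $P_3u=0$ and $\langle u,e_*\rangle=\nu$, we obtain $\nu\le(1+C_p\lambda)|u-w|$. Therefore
$$\operatorname{dist}(u,V)\ge \frac{k^{-\beta+\beta\tau}}{C_p\log^2k},$$
and (iii) holds with $c_p=\beta\tau/2$. □
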